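\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}

\title{Exact Minimum-RMS-Current Triple-Phase-Shift Modulation for the Ideal Dual-Bridge Series Resonant Converter Above Resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the modulation that minimizes the RMS tank current of the dual-bridge series resonant converter (DB SRC) at prescribed power, without the first harmonic approximation (FHA). The converter is ideal, its frequency is fixed at any value above resonance, and the minimum is taken over all primary duty cycles, secondary shorting times, and phase shifts. For every non-unity voltage gain $G$, all global minimizers are proven to lie on a trajectory of four arcs. Three arcs are given in closed form, and the remaining one by a monotone scalar equation. The minimizer is unique at every attainable positive power, with at most one exception, at which it jumps. An explicit inequality decides whether this happens. In buck mode there is no jump for $G\le0.9$, whereas at every frequency there is one for $G$ close enough to unity. Above a threshold power the buck optimum is soft-switched with positive margins, so ideal synchronous rectification is never optimal there. The FHA minimum current trajectory and the optimal modulation of the non-resonant dual active bridge are limiting cases of the formulas.
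\end{abstract}

% ==============================================================
\section{Introduction}
% ==============================================================

The dual-bridge (DB) series resonant converter (SRC) links two actively switched full bridges through an LC tank and a transformer \cite{Li2010}. At a given frequency it has three control variables: the primary duty cycle $d$, the secondary shorting time $s$, and the phase shift $\beta$. Together they constitute triple-phase-shift modulation. The power demand removes only one degree of freedom, and the basic modulation problem is to use the other two to minimize the RMS tank current, which sets the conduction loss.

The standard answer rests on the first harmonic approximation (FHA). Corradini \emph{et al.} \cite{Corradini2012} derived minimum current trajectories in that model, and Yaqoob \emph{et al.} \cite{Yaqoob2019} added the frequency as a fourth variable. Borisevich \emph{et al.} \cite{Borisevich2020} posed the problem as minimizing tank current per unit output current. Their FHA analysis favors ideal synchronous rectification without secondary shorting.

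For the dual active bridge without a resonant capacitor, the current is piecewise linear, and Krismer and Kolar \cite{Krismer2012} obtained the optimal modulation in closed form; see also \cite{Das2021}. With the capacitor present, exact waveforms follow from the state-plane method of Oruganti and Lee \cite{Oruganti1985}. Han and Corradini \cite{Han2019} gave a time-domain analysis of zero-voltage switching (ZVS). Recently, Borisevich \cite{Borisevich2026} expressed the steady state in resonant time and obtained exact switching parameters for prescribed commutation angles $\sigma^*$ and $\delta^*$.

That inversion leaves open which angles should be prescribed. To our knowledge, the global minimum of the exact RMS current has not been determined. The problem is nonconvex, its formulas change with the order of the switching edges, and the edge times appear both inside and outside trigonometric functions.

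In this paper we solve the problem for the ideal converter at any fixed frequency above resonance, using the resonant-time variables of \cite{Borisevich2026}. The contributions are:

\begin{enumerate}
\item All global minimizers over $(d,s,\beta)$, for every gain and every attainable nonzero power. The main tool is a recurrence between the commutation currents of a stationary waveform, which excludes entire edge orderings.
\item An exact criterion for the optimum to jump as the power varies. The jump occurs only near unity gain and is absent from the solutions in \cite{Corradini2012,Krismer2012}.
\item The optimal references $\sigma^*,\delta^*$ for buck operation, and the exact power range in which the optimum has positive ZVS margins.
\end{enumerate}

The results are described in Section~\ref{sec:traj}. The Appendix contains the complete proof and ends with the formal statement, Theorem~\ref{thm:main}.

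% ==============================================================
\section{Converter Topology and Modulation}\label{sec:model}
% ==============================================================

\subsection{Circuit Description}

The tank is lossless, the switches and the transformer of ratio $n$ are ideal, and both DC voltages are constant. Put $\omega_0=1/\sqrt{LC}$, $Z_0=\sqrt{L/C}$, $G=nV_{out}/V_{in}$, and $F_n=\omega/\omega_0>1$. In the coordinates $x=v_C/V_{in}$, $y=Z_0i_L/V_{in}$, $\theta=\omega_0t$,
\begin{equation}\label{eq:dyn}
x'=y,\qquad y'=u-w-x,
\end{equation}
where $u$ and $w$ are the normalized bridge voltages. The half-period is $2h$, with
\begin{equation}
h=\frac{\pi}{2F_n}\in\Big(0,\frac\pi2\Big).
\end{equation}
A function is \emph{antiperiodic} if a shift by $2h$ reverses its sign. For antiperiodic voltages, \eqref{eq:dyn} has exactly one antiperiodic solution, which is the steady state.

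\subsection{Switching Waveforms and Control Variables}

A hat denotes division by $F_n$, as in \cite{Borisevich2026}. We describe the pulses by their half-widths $p,r$ and the distance $\varphi$ between their centers:
\begin{equation}\label{eq:vars}
\begin{gathered}
p=\hat d/2,\quad e=h-p,\quad f=\hat s/2,\quad r=h-f,\\
\varphi=\hat\beta+e+f,\qquad g=r-p=e-f.
\end{gathered}
\end{equation}
Let $\Pi_a$ be the antiperiodic function equal to $1$ for $|\theta|<a$ and to $0$ for $a<|\theta|<h$. Then
\begin{equation}
u(\theta)=\Pi_p(\theta),\qquad w(\theta)=G\,\Pi_r(\theta-\varphi).
\end{equation}
All $p,r\in[0,h]$ and all $\varphi$ modulo $4h$ are admitted. No edge order or number of current zero crossings is assumed.

\subsection{Timing Quantities}

A waveform has \emph{positive ZVS margins} if $y<0$ at every rising edge of $u$ and $y>0$ at every rising edge of $w$. The angle $\sigma$ runs from the start of the primary pulse to the upward zero crossing of the current, and $\delta=\beta-\sigma$. Ideal synchronous rectification means $\delta=0$.

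\subsection{First Harmonic Approximation Optimum}

For $G<1$, the trajectory of \cite{Corradini2012} reads
\begin{equation}\label{eq:fha}
f=0,\qquad \sin(F_np)\cos(F_n\varphi)=G
\end{equation}
until $p$ reaches $h$. At higher power only the phase shift changes.

% ==============================================================
\section{Exact Power and RMS Current}
% ==============================================================

\subsection{Optimization Problem}

Define the normalized power and loss
\begin{equation}
k=\frac{\cos h}{2G}\int_0^{2h}wy\,d\theta,\qquad
J=2\cos h\int_0^{2h}y^2\,d\theta .
\end{equation}
The transconductance $W=I_{out}/V_{in}$ and the RMS current are
\begin{equation}
W=\frac{n\,k}{Z_0h\cos h},\qquad
I_{rms}=\frac{V_{in}}{Z_0}\sqrt{\frac{J}{4h\cos h}}.
\end{equation}
A \emph{minimizer} is a triple $(p,r,\varphi)$ with the least $J$ among all triples having the same $k$, for fixed $G$ and $h$.

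\subsection{Formulas Valid for Every Edge Order}

We use the abbreviations
\begin{equation}
T_t=t\tan t,\qquad E_t=\frac{2t}{\sin2t},\qquad H=\frac{h}{\cos h},
\end{equation}
with $E_0=1$. Four continuous antiperiodic kernels are defined on $[0,2h]$ by
\begin{equation}\label{eq:kernels}
\begin{aligned}
\kappa(t)&=\sin(h-t),\\
S(t)&=\cos(h-t)-\cos h,\\
K(t)&=(h-t)\cos(h-t)+(T_h-1)\sin(h-t),\\
R(t)&=H\sin t+t\sin(h-t).
\end{aligned}
\end{equation}
Write $\langle F\rangle$ for the sum of the four values $F(\varphi\pm e\pm f)$. Then
\begin{equation}\label{eq:kJ}
\begin{aligned}
k&=\tfrac14\langle S\rangle,\\
J&=(1+G^2)K(0)+K(2e)+G^2K(2f)-G\langle K\rangle .
\end{aligned}
\end{equation}
The largest power is $k_{max}=1-\cos h$, attained only at $p=r=\varphi=h$.

Replacing $\varphi$ by $-\varphi$ reverses $k$ and preserves $J$. Exchanging $p$ with $r$ and $G$ with $1/G$ preserves $k$ and divides $J$ by $G^2$. Reverse power flow and boost operation therefore reduce to $k>0$ and $G\le1$.

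% ==============================================================
\section{Exact Minimum-Current Trajectory}\label{sec:traj}
% ==============================================================

\subsection{The Four Arcs}

Let $0<G<1$, and define
\begin{equation}\label{eq:aux}
\begin{aligned}
N&=T_h-T_p-T_e, & M&=T_h-T_f+p\cot p,\\
\nu&=\frac{E_p}{E_p+E_e}, & m&=(1-\nu)\cos h\tan p,
\end{aligned}
\end{equation}
\begin{align}
D&=M^2\tan^2\varphi-g^2-E_pE_f(\sin^2g-\sin^2\varphi),\label{eq:D}\\
\Gamma&=\frac{\cos f\,(M-E_p\cos^2\varphi)}{N\cos e\cos\varphi}.\label{eq:Gamma}
\end{align}
The solution of $\sin p\cos e=G\sin h$ and an associated power level are
\begin{equation}\label{eq:p1}
\begin{aligned}
p_1&=\tfrac h2+\tfrac12\arcsin\big((2G-1)\sin h\big),\\
k_1&=\sin p_1\sin(h-p_1).
\end{aligned}
\end{equation}
The trajectory runs through the following arcs in order.

\textbf{Arc I} (both bridges modulated). The parameter is $r\in(0,h]$. For $0<p<r$, the equation $D=0$ is a quadratic in $\sin^2\varphi$ with one root $\varphi^\circ(p,r)$ in $(0,g)$. Set $\varphi=\varphi^\circ$ and determine $p$ from
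\begin{equation}\label{eq:arcI}
G\,\Gamma\big(p,r,\varphi^\circ(p,r)\big)=1 .
\end{equation}
The left side decreases strictly in $p$, and the root is unique. Its value at $r=h$ is denoted by $p_0$ and satisfies $p_0<p_1$.

\textbf{Arc II} ($s=0$, $\beta\le0$). For $p\in[p_0,p_1]$,
\begin{equation}\label{eq:arcII}
\cos\varphi=\frac{\sqrt{N^2\cos^2e+4G^2E_pM}-N\cos e}{2GE_p}.
\end{equation}

\textbf{Arc III} ($s=0$, $\beta\ge0$). For $p\in[p_1,h]$, put $c=\sin p\cos e$ and $\gamma=h-\varphi$. Then
\begin{equation}\label{eq:arcIII}
\begin{gathered}
\sin\gamma=z\sin p,\\
z=\frac{c-\sqrt{c^2-4G^2m(\sin h-m)}}{2Gm}.
\end{gathered}
\end{equation}

\textbf{Arc IV} ($d=\pi$, $s=0$). The phase $\varphi$ increases from its final value on Arc~III to $h$.

The power is $k=\sin p\cos f\sin\varphi$ on Arcs I and II, and $k=\cos\gamma\cos e-\cos h$ on Arcs III and IV.

\subsection{Global Optimality}

Every minimizer with $0<k\le k_{max}$ lies on this trajectory. Which of its points are minimizers is decided by the inequality
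\begin{equation}\label{eq:crit}
\boxed{\,2(2G-1)\,\nu>1+\tan h\tan e\quad\text{at }p=p_1.\,}
\end{equation}

If \eqref{eq:crit} fails, the power increases strictly along the trajectory, and each point is the unique minimizer for its power. This is so at all frequencies above resonance when $G\le0.9$. In this case we set $k_*=k_1$.

If \eqref{eq:crit} holds, the power turns back once on Arc~II. The minimizer is then unique except at one power $k_*\in(k_1,k_{max}/2)$, where it jumps from Arcs I--II to Arcs III--IV. At every $F_n>1$ this happens for all $G<1$ sufficiently close to $1$.

At $G=1$ itself, the minimizer has $d=\pi$ and $s=0$ at every positive power.

\subsection{Soft Switching and Synchronous Rectification}

For $k>k_*$ the minimizer has positive ZVS margins, although no ZVS constraint was imposed. For $k<k_*$ it does not. On Arcs III and IV, put
\begin{equation}\label{eq:AB}
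\begin{aligned}
A&=\sin p\cos e-G\sin(e+\gamma),\\
B&=G\sin h-\sin\gamma\cos e .
\end{aligned}
\end{equation}
For $k>k_*$ the optimal commutation angles are given by
\begin{equation}\label{eq:angles}
\hat\beta=p-\gamma,\quad
\tan\hat\sigma=\frac{A\sin\hat\beta}{B+A\cos\hat\beta},\quad
\hat\delta=\hat\beta-\hat\sigma .
\end{equation}
Both angles are positive. The FHA prescription $\delta=0$ is thus never optimal in this range.

The junction of Arcs II and III has $\sigma=\delta=0$, and $\hat d=2p_1$ agrees with the buck inversion of \cite{Borisevich2026} for these references. That operating point is a global minimizer if and only if \eqref{eq:crit} fails.

\subsection{Limiting Cases}

As $h\to\pi/2$ at fixed $p$, the equations of Arcs II and III both tend to $\sin p\cos\varphi=G$, which is \eqref{eq:fha}.

As $h\to0$ with all angles scaled by $h$, the capacitor has no effect. Arc~I becomes $p=Gr$, $\varphi=r-p$, which is triangular current modulation. Arc~II shrinks to a point, and Arc~III becomes $G(h^2-e^2+\gamma^2)=2p\gamma$. With Arc~IV, these are the three regimes of \cite{Krismer2012}.

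% ==============================================================
\section{Controller Architecture}
% ==============================================================

The trajectory serves as a reference generator for the controller of \cite{Borisevich2020,Borisevich2026}. A demand $W^*$ fixes $k$. The operating point can then be found by bisection, because power is monotone on each optimal branch. For $k>k_*$, the angles \eqref{eq:angles} are passed to the exact buck inversion. For $k<k_*$, the parameters $(d,s,\beta)$ are taken directly from \eqref{eq:vars}. When there is a jump, $k_*$ is the zero of a strictly increasing function, namely the loss difference between the two branches.

If the frequency may also vary above resonance, the four-variable problem reduces to a search over $F_n$ alone. We do not claim that this last search has a unique solution.

% ==============================================================
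\section{Numerical Results}
% ==============================================================

Table~\ref{tab:num} lists points of the trajectory for $G=0.7$ and $F_n=1.5$, an operating condition used in \cite{Borisevich2026}. The last column evaluates the FHA trajectory \eqref{eq:fha} in the exact model at the same delivered power. These values are illustrations and are not used in the proof.

\begin{table}[t]
\centering
\caption{Optimal modulation for $G=0.7$, $F_n=1.5$. RMS currents are in units of $V_{in}/Z_0$.}
\label{tab:num}
\small
\begin{tabular}{lcccr|cc}
\toprule
Arc & $k/k_{max}$ & $d$ & $s$ & $\beta$ & Exact & FHA\\
\midrule
I & $\to0$ & $0$ & $\pi$ & $-\pi$ & 0 & 0.106\\
I & 0.076 & 1.19 & 1.34 & $-1.48$ & 0.114 & 0.135\\
I/II & 0.252 & 1.76 & 0 & $-0.35$ & 0.293 & 0.295\\
II/III & 0.438 & 2.10 & 0 & $0$ & 0.472 & 0.475\\
III & 0.642 & 2.55 & 0 & $0.41$ & 0.675 & 0.675\\
III/IV & 0.750 & $\pi$ & 0 & $0.81$ & 0.793 & 0.793\\
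\bottomrule
\end{tabular}
\end{table}

The FHA trajectory is within 1\% of the optimum at the listed medium and high powers. Its current does not vanish with the power, however, so its ratio to the optimum is unbounded at light load. In the last two rows the optimal angles $(\sigma,\delta)$ are $(0.32,0.09)$ and $(0.66,0.15)$.

The difference from the low-power mode of \cite{Borisevich2026}, which adds secondary shorting at fixed commutation angles, is much larger. With $\sigma^*=\delta^*=0$, that mode needs an RMS current of $0.55$ at $k/k_{max}=0.076$. Holding these angles costs about 23 times the minimum conduction loss.

% ==============================================================
\section{Conclusion}
% ==============================================================

The minimum-RMS-current problem has been solved for the ideal DB SRC under $(d,s,\beta)$ modulation at any fixed frequency above resonance. The findings are:

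\begin{enumerate}
\item Up to symmetry, all minimizers at non-unity gain lie on one trajectory of four arcs, whose equations connect the FHA and non-resonant solutions.
\item The optimum jumps at most once, and it does so exactly when \eqref{eq:crit} holds.
\item In buck mode, minimum current and positive ZVS margins go together above $k_*$ and conflict below it.
\end{enumerate}

The best ZVS-constrained modulation below $k_*$ is not determined here. Dead time, switch capacitance, and patterns outside the $(d,s,\beta)$ family are not covered.

% ==============================================================
\onecolumn
\appendices
\section{Exact Minimum-Current Analysis of the Dual-Bridge SRC}
% ==============================================================

\subsection{Power and loss integrals}

Let $\mathcal H v$ be the antiperiodic solution of $y''+y=v'$, so that $y=\mathcal H(u-w)$. The Fourier multipliers of $\mathcal H$ are imaginary, so $\mathcal H$ is skew-adjoint. The kernels $\kappa,K$ are even, $S,R$ are odd, $S'=\kappa$, and $K'=-R$. Moreover $R(2h-t)=R(t)>0$ for $0<t<2h$.

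The kernel $\kappa$ solves the homogeneous equation between multiples of $2h$, and its derivative jumps by $-2\cos h$ at $0$. Summing over the edges gives
\begin{equation}\label{eq:y}
2\cos h\;y(\theta)=\sum_\pm\kappa(\theta-h\pm e)-G\sum_\pm\kappa(\theta-\varphi-h\pm f).
\end{equation}
By skew-adjointness the second sum does not contribute to $\int wy$. Integrating the first over $[\varphi-r,\varphi+r]$ yields $k=\langle S\rangle/4$. For $0\le t\le2h$,
\[
\int_0^{2h}\kappa(\theta)\kappa(\theta-t)\,d\theta
=\tfrac12\big[\sin t-t\cos(2h-t)+(2h-t)\cos t-\sin(2h-t)\big]=K(t)\cos h .
\]
Squaring \eqref{eq:y} now gives $J$ in \eqref{eq:kJ}.

Both $k$ and $J$ are $C^1$ and are even in each of $e$ and $f$. We may therefore treat $e=0$ and $f=0$ as interior values. Minimizers exist for every attainable $k$ by compactness.

\subsection{Elementary relations}

For $0<t<\pi/2$, the bounds $\sin t\cos t\le t\le\tan t$ and differentiation give
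\begin{equation}\label{eq:elem}
\begin{gathered}
E_t=T_t+t\cot t,\qquad T_t=E_t\sin^2t,\qquad T_t'=(1+E_t)\tan t,\qquad 1\le E_t\le\sec^2t,\\
\ell_t:=E_t'/E_t=1/t-\cot t+\tan t\in[\tan t,\,2\tan t],\qquad 0<\ell_t'\le2+\tan^2t .
\end{gathered}
\end{equation}
For $a,b\ge0$ with $a+b<\pi/2$, the tangent subtraction formula gives
\begin{equation}\label{eq:add}
T_{a+b}-T_a-T_b=\frac{\sin a\sin b\,(E_a+E_b)}{\cos(a+b)}\ge\frac{2\sin a\sin b}{\cos(a+b)}\ge2\tan a\tan b .
\end{equation}
Put $b_t=R(2t)/\sin2t=H+E_t\sin(h-2t)$. Since $h=p+e$,
\begin{equation}\label{eq:NR}
N=\frac{\sin p\sin e\,(E_p+E_e)}{\cos h},\qquad
R(2e)=R(2p)=\frac{p\sin2e+e\sin2p}{\cos h}=2N\cos p\cos e .
\end{equation}
In particular, $N\cos e=b_p\sin p$.

\subsection{Phase shift and Lagrange multiplier}\label{app:phase}

Let $p,r>0$. We first show that
\begin{equation}\label{eq:lambda}
\boxed{\;k_\varphi>0\quad\text{and}\quad\lambda:=\frac{J_\varphi}{4Gk_\varphi}=\frac{\langle R\rangle}{\langle\kappa\rangle}>2\varphi\qquad(0<\varphi<h).\;}
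\end{equation}
For antiperiodic $F$, set $\Phi(a)=F(\varphi+a)+F(\varphi-a)$. Then $\Phi(2h-a)=-\Phi(a)$ and $\langle F\rangle=\Phi(|g|)-\Phi(p+r)$. As $|g|<p+r\le2h$, we have $\langle F\rangle>0$ whenever $\Phi$ decreases strictly on $[0,h]$. With $\gamma=h-\varphi$, the values of $-\Phi'(a)/2$ are
\[
\begin{array}{c|c|c}
 & F=\kappa & F=R-2\varphi\kappa\\ \hline
0<a<\varphi & \sin\gamma\sin a & (H\sin\varphi-\varphi\sin\gamma)\sin a+\cos\gamma\,(\sin a+a\cos a)\\
\varphi<a<h & \cos(h-a)\cos\varphi & \big(H\sin a+a\sin(h-a)\big)\sin\varphi+\cos(h-a)(\sin\varphi-\varphi\cos\varphi)
\end{array}
\]
All four entries are positive, because $H\sin\varphi\ge\varphi\tan h$. This proves \eqref{eq:lambda}. At $\varphi=h$ the first row gives $k_\varphi=0$ and $J_\varphi>0$.

Now take a minimizer with $0<k<k_{max}$ and $G\le1$. Then $p,r>0$. Exchanging $e$ and $f$ preserves $k$ and lowers $J$ by $(1-G^2)(K(2e)-K(2f))$. Since $K$ decreases strictly on $[0,2h]$, we have $e\ge f$ if $G<1$, and we may assume this if $G=1$.

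The function $k$ is odd in $\varphi$, and both $k$ and $J_\varphi$ are symmetric about $\varphi=h$. Thus $k>0$ forces $\varphi\in(0,2h)$, where $J$ increases strictly. Reflection about $h$ then shows that $\varphi\le h$.

Suppose that $\varphi=h$. Then $e>0$ because $k<k_{max}$, and $k_e=\frac12[\kappa(h+e+f)+\kappa(h+g)]<0$. The Lagrange rule applies and contradicts $k_\varphi=0<J_\varphi$. Hence
\begin{equation}\label{eq:range}
0\le f\le e<h,\qquad0<\varphi<h,
\end{equation}
and the minimizer is a stationary point of $J-4G\lambda k$, with the multiplier $\lambda$ given by \eqref{eq:lambda}.

\subsection{Recurrence between commutation currents}\label{app:rec}

Consider any such stationary point in the range \eqref{eq:range}. A common time shift changes nothing, so $\int(y^2-\lambda wy)$ is stationary under displacement of each edge separately. As usual in optimal control, introduce the adjoint $\psi=\mathcal H(2y-\lambda w)$. Variations $\dot u,\dot w$ change the integral to first order by
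\[
-\int\psi\,\dot u+\int(\psi-\lambda y)\,\dot w .
\]
List the edges in time order as $t_i$, with $t_{i+4}=t_i+2h$. Let $\lambda_i=0$ at primary edges and $\lambda_i=\lambda$ at secondary edges. With $y_i=y(t_i)$, stationarity reads $\psi(t_i)=\lambda_iy_i$. Put
\[
\Delta_i=t_{i+1}-t_i,\qquad \xi_i=t_i-\lambda_i,\qquad \eta_i=\xi_{i+1}-\xi_i .
\]

The function $\chi=\psi-\theta y$ satisfies $\chi(t_i)=-\xi_iy_i$ and
\[
\chi''+\chi=-\lambda w'-\theta\,(u-w)'.
\]
If edge $i$ changes $u-w$ by $\mu_i$, it therefore changes $y'$ by $\mu_i$ and $\chi'$ by $-\xi_i\mu_i$. When $\Delta_{i-1},\Delta_i>0$, it follows that $\chi+\xi_iy$ is a single multiple of $\sin(\theta-t_i)$ on $[t_{i-1},t_{i+1}]$. Its endpoint values are $\eta_{i-1}y_{i-1}$ and $-\eta_iy_{i+1}$. Hence
\begin{equation}\label{eq:rec}
\boxed{\;\frac{\eta_i}{\sin\Delta_i}\,y_{i+1}=\frac{\eta_{i-1}}{\sin\Delta_{i-1}}\,y_{i-1}.\;}
\end{equation}

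For $f>0$ this implies
\begin{equation}\label{eq:det}
\eta_1\eta_3\sin\Delta_2\sin\Delta_4+\eta_2\eta_4\sin\Delta_1\sin\Delta_3=0 .
\end{equation}
To see this, note that some $y_i$ is nonzero, since $k>0$ and every interval is shorter than $\pi$. If all $\Delta_i>0$, apply \eqref{eq:rec} twice and use $y_{i+4}=-y_i$.

Otherwise relabel so that $\Delta_1=0$. Edges of the same bridge are distinct, so two adjacent intervals cannot both vanish, and $t_1,t_2$ belong to different bridges. Then $\psi=0=\lambda y$ there, and $y_1=y_2=0$. If $\Delta_3$ also vanished, all $y_i$ would vanish. So \eqref{eq:rec} applies at $i=3,4$ and gives $\eta_3y_4=\eta_3y_3=0$. Thus $\eta_3=0$, and \eqref{eq:det} again holds.

\subsection{Exclusion of edge orderings}\label{app:excl}

We show that a stationary point with $f>0$ has $\varphi<g$. In other words, the primary pulse is nested strictly inside the secondary pulse.

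\textbf{Case 1:} $g\le\varphi\le\min(e+f,\,p+r)$. The edges $-p,\ \varphi-r,\ p,\ \varphi+r$ alternate between the bridges, and
\[
(\eta_1,\eta_2,\eta_3,\eta_4)=(\Delta_1-\lambda,\ \Delta_2+\lambda,\ \Delta_3-\lambda,\ \Delta_4+\lambda),\qquad\Delta_1+\Delta_3=2\varphi<\lambda .
\]
Both $\eta_1\eta_3$ and $\eta_2\eta_4$ are positive. Equation \eqref{eq:det} would force two adjacent intervals to vanish, which is impossible.

\textbf{Case 2:} $\varphi>\min(e+f,\,p+r)$. If $\varphi>e+f$, take the edges $\varphi+r-2h,\ \varphi-r,\ p,\ 2h-p$. If $\varphi>p+r$, take $\varphi-r,\ \varphi+r,\ 2h-p,\ 2h+p$. In both situations two secondary edges precede two primary edges, all intervals are positive, and $2\varphi=\Delta_1+\Delta_3+2\Delta_4$. Equation \eqref{eq:det} becomes
\[
\frac{\lambda-\Delta_4}{\sin\Delta_4}\cdot\frac{\lambda+\Delta_2}{\sin\Delta_2}
=\frac{\Delta_1}{\sin\Delta_1}\cdot\frac{\Delta_3}{\sin\Delta_3}.
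\]
By \eqref{eq:lambda}, $\lambda-\Delta_4>\Delta_1+\Delta_4$ and $\lambda+\Delta_2>\Delta_3+\Delta_2$. For $a,b>0$ with $a+b<\pi$ one has $(a+b)/\sin b>a/\sin a$. Indeed, $\sin b\le\sin a$ if $b\le a$, and $b/\sin b>a/\sin a$ otherwise. Each factor on the left thus exceeds the corresponding factor on the right, a contradiction.

Only two families remain: nested pulses, $\varphi\le g$, and the patterns with $f=0$, $\varphi\ge e$.

\subsection{Stationarity for nested pulses}\label{app:nested}

For $0<\varphi\le g$, the addition formulas turn \eqref{eq:kJ} into
\begin{equation}\label{eq:nested}
k=\sin p\cos f\sin\varphi,\qquad
\langle K\rangle=4k\big[(M-1)\cot\varphi-\varphi\big],\qquad
\lambda=\varphi+M\tan\varphi .
\end{equation}
At fixed $k$ we have $\varphi_p=-\tan\varphi\cot p$ and $\varphi_f=\tan\varphi\tan f$. Also $M_p=(1-E_p)\cot p$ and $M_f=-(1+E_f)\tan f$. Therefore
\begin{align}
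\partial_pJ\big|_k&=2R(2e)-4G\cos p\cos f\,(M\sec\varphi-E_p\cos\varphi)=2R(2e)\,(1-G\Gamma),\label{eq:Jp}\\
\partial_fJ\big|_k&=4G\sin f\,\big[\sin p\,(M\sec\varphi+E_f\cos\varphi)-G\,b_f\cos f\big].\label{eq:Jf}
\end{align}
When $G\Gamma=1$, we have $G\cos f=b_p\sin p/(M\sec\varphi-E_p\cos\varphi)$, with positive denominator. The bracket in \eqref{eq:Jf} then has the sign of
\begin{equation}\label{eq:ident}
(M\sec\varphi+E_f\cos\varphi)(M\sec\varphi-E_p\cos\varphi)-b_pb_f=D .
\end{equation}
To verify this identity, observe that the difference of its two sides does not depend on $\varphi$. At $\varphi=0$, use $g=h-p-f$ and $T_h^2+h^2=H^2$ to obtain
\begin{align*}
(M+E_f)(M-E_p)+g^2&=(T_h+p\cot p+f\cot f)(T_h-T_p-T_f)+g^2\\
&=H^2+HE_p\sin(h-2p)+HE_f\sin(h-2f)-E_pE_f\sin^2(p-f).
\end{align*}
Adding $E_pE_f\sin^2g$ gives $b_pb_f$, because $\sin^2g-\sin^2(p-f)=\sin(h-2p)\sin(h-2f)$. This is \eqref{eq:ident}.

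Thus a nested minimizer satisfies $G\Gamma=1$. If $f>0$, it satisfies $D=0$. If $f=0$ and $\varphi<e$, it satisfies $D\ge0$, since otherwise a small positive $f$ would lower $J$.

\subsection{Arc I: uniqueness and increasing power}\label{app:I}

Let $0<p<r\le h$. Since $M=E_p+T_h-T_p-T_f$, we have
\begin{equation}\label{eq:Mb}
M\ge E_p+2\tan p\tan f,\qquad
0<-\frac{M_p}{M}\le\frac{\cot g-\tan p}{2},\qquad
0\le\frac{M_r}{M}\le\cot r-\tan f .
\end{equation}
The first bound follows from \eqref{eq:add}. For the second, $-M_p=p\csc^2p-\cot p\le p\le\tan p$, whereas
\[
M\ge T_r-T_p-T_g\ge\frac{2\sin p\sin g}{\cos r}=\frac{2\tan p}{\cot g-\tan p}.
\]
For the third, $M_r=T_f'$ and
\[
M\ge T_h-T_f=r\tan h+\frac{f\sin r}{\cos f\cos h}\ge\frac{\sin r\cos f}{\cos h}\,T_f'=\frac{T_f'}{\cot r-\tan f}.
\]

\subsubsection{The root of $D=0$}
On $(0,\pi/2)$ we have $D_\varphi>0$. Also $D<0$ at $\varphi=0$ and $D>0$ at $\varphi=g$. So the root $\varphi^\circ\in(0,g)$ is unique and smooth. At this root put $Y=E_pE_f(\sin^2g-\sin^2\varphi)>0$. Then $M^2\tan^2\varphi=g^2+Y$ and $E_pE_f\sin2g\ge2Y\cot g$. By \eqref{eq:elem} and \eqref{eq:Mb},
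\begin{align*}
\tfrac12D_r&=\frac{M_r}{M}(g^2+Y)-g+\tfrac12\ell_fY-\tfrac12E_pE_f\sin2g
\le g^2\Big(\cot r-\frac1g\Big)+Y(\cot r-\cot g)<0,\\
\tfrac12D_p&=\frac{M_p}{M}(g^2+Y)+g-\tfrac12\ell_pY+\tfrac12E_pE_f\sin2g
\ge g^2\Big(\frac1g+\frac{M_p}{M}\Big)+Y\Big(\cot g-\tan p+\frac{M_p}{M}\Big)>0 .
\end{align*}
Next increase $p$ and $r$ at unit rate while holding $k$ fixed. Then $g$ is constant and $\ln\sin\varphi$ has derivative $-(\cot p+\tan f)$. The derivative of $\ln\tan\varphi$ is smaller still. The derivative of $D/2$ at the root is therefore at most
\[
(g^2+Y)(\cot r-\cot p-2\tan f)+Y\tan f<0 .
\]
With $k^\circ=\sin p\cos f\sin\varphi^\circ$, these three inequalities give
\begin{equation}\label{eq:mono}
\varphi^\circ_r>0,\qquad\varphi^\circ_p<0,\qquad k^\circ_r>0,\qquad k^\circ_p+k^\circ_r>0 .
\end{equation}

We also need the estimate
\begin{equation}\label{eq:iota}
E_p\sin^2\varphi^\circ\le g^2 .
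\end{equation}
From $D=0$ we get $(M^2+E_pE_f)\sin^2\varphi^\circ\le g^2(1+E_pE_f)$. It thus suffices that $M^2\ge E_p^2+E_p(E_p-1)(E_f-1)$. This follows from \eqref{eq:Mb}, since $(E_p-1)(E_f-1)\le\tan^2p\tan^2f\le\tan p\tan f$.

\subsubsection{The gain equation}
Write
\begin{equation}\label{eq:GammaU}
\Gamma=\frac{\cos f}{\cos e\cos\varphi}\Big(1+\frac UN\Big),\qquad U=T_e-T_f+E_p\sin^2\varphi .
\end{equation}
In the variables $(p,r,\varphi)$, this shows $\Gamma>1$, $\Gamma_\varphi>0$, and $\Gamma_r\ge0$. We claim that
\begin{equation}\label{eq:Gpr}
\Gamma_p+\Gamma_r<0\qquad\text{at }\varphi=\varphi^\circ .
\end{equation}
The power series $T_t=t^2+\cdots$ has nonnegative coefficients, so $T_t''\ge2$ and $tT_t''\ge T_t'$. With \eqref{eq:iota}, this gives
\begin{equation}\label{eq:U}
U\le T_e-T_f+g^2\le\int_f^e\big[t+(e-t)\big]T_t''\,dt=e\,(T_e'-T_f').
\end{equation}
Let a dot denote $\partial_p+\partial_r$. The function $N$ is concave in $p$ and vanishes at $p=h$, so $\dot N\ge-N/e$. Also $\dot U\le-(T_e'-T_f')+2g^2\tan p$. Hence
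\[
(N+U)\,\frac{\dot\Gamma}{\Gamma}=\dot U-U\frac{\dot N}{N}-(\tan e-\tan f)(N+U)<2g^2\tan p-gN\le0,
\]
where the last step uses $N\ge2\tan p\tan e$ and $e\ge g$. This proves \eqref{eq:Gpr}.

By \eqref{eq:mono} and \eqref{eq:Gpr}, the function $\Gamma^\circ=\Gamma(p,r,\varphi^\circ)$ satisfies $\Gamma^\circ_p<0<\Gamma^\circ_r$. It tends to infinity as $p\to0$, because $N\to0$ while $U$ stays away from zero. It tends to $1$ as $p\to r$, because $U/N\to0$ by \eqref{eq:U}. For $G<1$, equation \eqref{eq:arcI} therefore has a unique solution $p(r)$, which is smooth with $p'(r)>0$.

\subsubsection{Power along the arc}
Let primes denote derivatives in $r$ along Arc~I. If $\varphi'\ge0$, then $k'>0$ by \eqref{eq:nested}. If $\varphi'<0$, then
\[
0=(\Gamma_p+\Gamma_r)\,p'+\Gamma_r\,(1-p')+\Gamma_\varphi\varphi'
\]
forces $p'<1$, and so $k'=(k^\circ_p+k^\circ_r)p'+k^\circ_r(1-p')>0$. The power thus increases strictly along Arc~I, and it tends to $0$ as $r\to0$.

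\subsection{Arc II: at most one turning point}\label{app:II}

Let $f=0$ and $0<\varphi\le e$. Put $\tau=\sin^2\varphi/\sin^2e$ and $\rho=\tan e/\tan p$. By \eqref{eq:NR} and \eqref{eq:GammaU},
\begin{equation}\label{eq:X}
\Gamma=\frac{1+X}{\cos e\cos\varphi},\qquad X=\cos h\,\frac{\sin e}{\sin p}\,(1-\nu+\nu\tau).
\end{equation}
At $\varphi=e$ this gives $\Gamma=\sin h/(\sin p\cos e)$. The necessary conditions $G\Gamma=1$ and $\varphi^\circ\le\varphi\le e$ are therefore solvable exactly when
\[
\Gamma^\circ(p,h)\le\frac1G\le\frac{\sin h}{\sin p\cos e},
\]
that is, when $p_0\le p\le p_1$. The solution is unique and equals \eqref{eq:arcII}. Since $\varphi^\circ<e$, we have $p_0<p_1$.

For the rest of this subsection, primes on $\Gamma,\nu,\tau,\Psi,\Omega$ denote $\partial_p$ at fixed $k$. We have
\[
\nu'=\nu(1-\nu)(\ell_p+\ell_e)>0,\qquad\tau'=2\tau(\cot e-\cot p),
\]
and $\ln(\cos e\cos\varphi)$ has derivative $\tan e+\tan^2\varphi\cot p$. Differentiating \eqref{eq:X} gives
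\begin{equation}\label{eq:Psi}
\begin{gathered}
\frac{\Gamma'}{\Gamma}=\frac{\cos h\cos e}{(1+X)\sin p}\,\Psi,\qquad
\Psi=\nu\tau(1-3\rho)-(1-\nu)(1+\rho)-(1-\tau)\,\nu'\tan e-\Omega,\\
\Omega=\frac{(1+X)\sin p}{\cos h\cos e}\,(\tan e+\tan^2\varphi\cot p)>\rho\tan^2p .
\end{gathered}
\end{equation}
Since $\Gamma$ increases with $k$ at fixed $p$, the slope $dk/dp$ along Arc~II has the sign of $-\Psi$.

\subsubsection{$\Psi<0$ whenever $\rho\ge1/9$}
This is immediate for $\rho\ge1/3$. For $1/9\le\rho<1/3$, the bound $\tau\le1$ gives
\[
\Psi<(2\nu-1)(1-\rho)-\rho\,(2+\tan^2p).
\]
The right side is nonpositive, because
\[
2\nu-1\le\frac{E_p-1}{E_p+1}\le\frac{\tan^2p}{2+\tan^2p}\le\frac{2+\tan^2p}{8}.
\]

\subsubsection{$\Psi'>0$ whenever $\Psi=0$}
At such a point $\rho<1/9$. Hence $p>e$, $\cot e>9\cot p$, and $\tan^2e=\rho\tan p\tan e<1/9$. As $\nu$ and $\tau$ increase and $\rho$ decreases, the first two terms of $\Psi$ have positive derivatives.

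Since $\Gamma'=0$, the logarithmic derivative of $1+X$ is $\tan e+\tan^2\varphi\cot p$. Each of $\tan e$ and $\tan^2\varphi\cot p$ has logarithmic derivative at most $-2\cot p$. Thus $\Omega'/\Omega\le(\tan^2\varphi-1)\cot p<0$.

It remains to show that $\nu'\tan e$ does not increase, for which $\nu''/\nu'\le\cot e$ suffices. By \eqref{eq:elem},
\[
\frac{\nu''}{\nu'}=\frac{\ell_p'-\ell_e'}{\ell_p+\ell_e}-(2\nu-1)(\ell_p+\ell_e)\le\tan p+2\cot p-(2\nu-1)\tan p .
\]
If $\tan^2p\le7$, this is at most $9\cot p<\cot e$. If $\tan^2p>7$, then $E_p>T_p>\sqrt7\,\pi/4>2$ and $E_e<10/9$. So $2\nu-1>2/7$, and the bound is below $\tan p<\cot e$. Hence $\Psi'>0$.

\subsubsection{Shape of the arc}
At a zero of $\Psi$ on Arc~II we have $dk/dp=0$, so $\Psi'$ is also the derivative of $\Psi$ along the arc. Consequently $\Psi$ has at most one zero there, and it is increasing at that zero. At $p_0$ we have $\Psi<0$, by \eqref{eq:Gpr} and because $\varphi$ decreases with $p$ at fixed $k$. At $p_1$ we have $\tau=1$, $1+X=\sin h\cos e/\sin p$, and $\rho=(1-G)/G$, so that
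\begin{equation}\label{eq:end}
\frac{\Gamma'}{\Gamma}=\frac{2(2G-1)\nu-1-\tan h\tan e}{G\tan h}.
\end{equation}
If \eqref{eq:crit} fails, $k$ therefore increases strictly along Arc~II to $k_1$. If it holds, $k$ increases strictly to a maximum $k_\sharp$ at some $p_\sharp\in(p_0,p_1)$ and then decreases strictly to $k_1$.

\subsection{Arcs III and IV}\label{app:III}

Let $f=0$ and $e\le\varphi<h$, so that $0<\gamma\le p$. Here \eqref{eq:kJ} gives
\begin{equation}\label{eq:crossed}
k=\cos\gamma\cos e-\cos h,\qquad
\langle K\rangle=4\cos e\,\big[\gamma\cos\gamma+(T_h-1-T_e)\sin\gamma\big],\qquad
\lambda=(T_h-T_e)\cot\gamma-\gamma .
\end{equation}
At fixed $k$ we have $\gamma_e=-\tan e\cot\gamma$. Using \eqref{eq:NR} and $T_h-T_e=N+T_p$,
\begin{gather}
\partial_eJ\big|_k=4G\sin e\Big[\frac{T_h-T_e}{\sin\gamma}+E_e\sin\gamma\Big]-2R(2e)=2R(2e)\,(G\tilde\Gamma-1),\label{eq:Je}\\
\tilde\Gamma=\frac1{\cos e}\Big[\frac{\sin h-m}{\sin\gamma}+\frac{m\sin\gamma}{\sin^2p}\Big]
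=\frac{(\sin h-m)/z+mz}{\sin p\cos e},\qquad z=\frac{\sin\gamma}{\sin p}.\label{eq:Gt}
\end{gather}
We have $\sin h>2m$. Indeed, $1-\nu\le1/2$ if $p\ge e$, and $\tan h>\tan2p>2\tan p$ if $p<e$. Thus $\tilde\Gamma$ has negative derivative in $z$ on $(0,1]$, and it falls from infinity to $\sin h/(\sin p\cos e)$. The equation $G\tilde\Gamma=1$ is solvable exactly when $p\ge p_1$, and its unique solution is \eqref{eq:arcIII}. At $p_1$ it has $z=1$ and meets Arc~II. For $p>p_1$ it has $z<1$.

A minimizer of this family with $e>0$ therefore lies on Arc~III. A minimizer with $e=0$ must have $G\tilde\Gamma\ge1$, since otherwise \eqref{eq:Je} is negative for small $e>0$. It therefore lies on Arc~IV.

To follow the power on Arc~III, note that
\[
\frac{\cos h\sin^2p}{m}=\sin p\cos p+\frac p{E_e}=\frac h{E_e}+\cos h\sin(p-e)
\]
increases with $p$. Furthermore,
\[
\frac{d}{dp}\,\frac{\cos h}{m}=-\csc^2p\,\Big[1-\frac1{E_e}+\frac p{E_e}(2\cot p-\ell_e)\Big]<0,
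\]
because $\ell_e\le2\tan e<2\cot p$. So $m/\sin^2p$, $\sin h-m$, and $1/\cos e$ all decrease with $p$, and so does $\tilde\Gamma$ at fixed $\gamma$. Along $G\tilde\Gamma=1$, both $\gamma$ and $e$ therefore decrease, and $k$ increases strictly. On Arc~IV, $k=\cos\gamma-\cos h$ increases strictly to $k_{max}$.

\subsection{Location of the jump}\label{app:jump}

Assume \eqref{eq:crit}. Then $G>1/2$ and $p_1>h/2$. Call the part of the trajectory up to $p_\sharp$ the lower branch, and Arcs III and IV the upper branch. On Arc~II we have $k\le\sin p\sin e\le\sin^2(h/2)$, so $k_\sharp\le k_{max}/2$.

No point of Arc~II with $p\in[p_\sharp,p_1]$ is a minimizer. For $p>p_\sharp$ we have $\Psi>0$. A slight decrease of $p$ at fixed $k$ keeps the pulses nested, because $\rho<1$, and makes $G\Gamma<1$. By \eqref{eq:Jp} it lowers $J$. At $p_\sharp$ we have $\Psi=0<\Psi'$, so a slight increase of $p$ makes $G\Gamma>1$ and lowers $J$.

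Let $J_-(k)$ and $J_+(k)$ be the losses on the lower and upper branches for $k\in[k_1,k_\sharp]$. Every minimizer lies on the trajectory, so the previous paragraph shows that $J_--J_+$ is negative at $k_1$ and positive at $k_\sharp$. By \eqref{eq:Jp}--\eqref{eq:ident} and \eqref{eq:Je}, both branches consist of stationary points. Hence, away from the finitely many junctions of arcs,
\[
\frac{d}{dk}(J_--J_+)=4G(\lambda_--\lambda_+).
\]
We prove $\lambda_->\lambda_+$ by joining the two points at fixed $k$ along a path on which the function $\lambda$ of \eqref{eq:lambda} decreases strictly.

\begin{enumerate}
\item Starting from the lower point, increase $p$ and $r$ equally until $f=0$. The pulses stay strictly nested and $\varphi$ decreases. By \eqref{eq:Mb}, $\ln(M\tan\varphi)$ has derivative at most $\cot r-\cot p<0$. So $\lambda=\varphi+M\tan\varphi$ decreases.
\item Increase $p$ until $\varphi=e$. This occurs at the larger root $p_+$ of $\sin p\sin e=k$. Both $M$ and $\varphi$ decrease on this segment, which has positive length.
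\item The upper point has $p>h/2$ and $\sin p\sin e\le k$, so its $p$ is at least $p_+$. Increase $p$ to that value. By \eqref{eq:crossed},
\[
\partial_e\lambda\big|_k=\tan e\cot\gamma\,\Big[\frac{T_h-T_e}{\sin^2\gamma}-E_e\Big]>0\qquad(e>0),
\]
since the bracket is a positive multiple of $-\partial_z\tilde\Gamma$.
\end{enumerate}

Thus $J_--J_+$ increases strictly and has exactly one zero $k_*\in(k_1,k_\sharp)$.

\subsection{Commutation currents}\label{app:zvs}

On Arcs III and IV, $u$ rises at $-p$ and $p+2h$, and $w$ rises at $-\gamma$. From \eqref{eq:y} and \eqref{eq:AB},
\[
y(-p)\cos h=-A,\qquad y(-\gamma)\cos h=B,\qquad y(p)\cos h=\sin p\cos e+G\sin(e-\gamma).
\]
Beyond the junction $p=p_1$ we have $\sin p\cos e>G\sin h$ and $\gamma<p$. Hence $A>0$ and $y(p+2h)=-y(p)<0$. On Arc~III, \eqref{eq:Gt} gives
\[
B=Gm(1-z^2)>0,
\]
and $B$ increases further on Arc~IV. All ZVS margins are therefore positive. On $[-p,-\gamma]$ the current is one sinusoid running from $-A/\cos h$ to $B/\cos h$, which gives \eqref{eq:angles} with $\sigma,\delta>0$. At the junction, $A=B=\hat\beta=0$.

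Before the junction, $\varphi<g$ and $D\ge0$, so $\lambda-\varphi=M\tan\varphi>g$. The recurrence \eqref{eq:rec} at the edge $p$, whose neighbors are $-p$ and $\varphi+r$, reads
\[
(\lambda-\varphi-g)\;y(\varphi+r-2h)=E_p\sin(g+\varphi)\;y(-p).
\]
Here $\varphi+r-2h$ is a rising edge of $w$ and $-p$ is a rising edge of $u$. The two currents cannot have opposite signs, so the ZVS margins are not all positive.

\subsection{Summary of exact analytical results}

\begin{theorem}[Minimum-Current Modulation of the DB SRC]\label{thm:main}
Consider the ideal converter of Section~\ref{sec:model} with fixed $F_n>1$. Minimize the RMS tank current over all $(d,s,\beta)$ at a power $0<k\le k_{max}$. In items 1--5, let $0<G<1$.

\textbf{1. Trajectory:} Arcs I--IV form a continuous curve that contains every global minimizer.

\textbf{2. Continuous case:} If \eqref{eq:crit} fails, the power increases strictly from $0$ to $k_{max}$ along the curve, and each point is the unique minimizer for its power. Set $k_*=k_1$.

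\textbf{3. Discontinuous case:} If \eqref{eq:crit} holds, there is $k_*\in(k_1,k_{max}/2)$ with the following property. The unique minimizer is the first point of the curve with power $k$ when $k<k_*$, and the last such point when $k>k_*$. At $k_*$ the first and last points are distinct, and they are exactly the minimizers.

\textbf{4. Range of the jump:} Inequality \eqref{eq:crit} fails for $G\le0.9$. For each $F_n>1$, it holds for all $G$ sufficiently close to $1$.

\textbf{5. Commutation:} For $k>k_*$ the minimizer has positive ZVS margins, with $\sigma,\delta>0$ given by \eqref{eq:angles}. For $k<k_*$ it does not have positive ZVS margins.

\textbf{6. Other gains:} For $G=1$ the unique minimizer is $p=r=h$, $\varphi=h-\arccos(k+\cos h)$. For $G>1$ the minimizers are those for $1/G$ with $p$ and $r$ exchanged.
\end{theorem}

\begin{proof}
The only point with $k=k_{max}$ is $p=r=\varphi=h$, the end of Arc~IV. Let $k<k_{max}$.

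\textit{(1)} By Appendices \ref{app:phase}--\ref{app:excl}, a minimizer is either nested or has $f=0$ and $\varphi\ge e$. In the first case, Appendices \ref{app:nested}--\ref{app:II} place it on Arc I or II. In the second, Appendix~\ref{app:III} places it on Arc III or IV. Those subsections also show that consecutive arcs share their endpoints.

\textit{(2)} The power increases strictly on each arc, by Appendices \ref{app:I}--\ref{app:III}. Each power level thus has one point on the curve, and a minimizer exists.

\textit{(3)} Outside $[k_1,k_\sharp]$ each power level has one point on the curve. Inside this interval the assertion is proven in Appendix~\ref{app:jump}.

\textit{(4)} For $G\le0.9$ we have $\rho=(1-G)/G\ge1/9$ at $p_1$. So $\Psi<0$ there, and \eqref{eq:crit} fails by \eqref{eq:end}. As $G\to1$ we have $p_1\to h$, and the two sides of \eqref{eq:crit} tend to $2E_h/(E_h+1)>1$ and to $1$, respectively.

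\textit{(5)} The minimizer lies beyond the junction $p=p_1$ for $k>k_*$ and before it for $k<k_*$. Appendix~\ref{app:zvs} gives both assertions, including the case $k=k_{max}$.

\textit{(6)} Let $G=1$ and assume $e\ge f$. Nested pulses have $\Gamma>1$. The other remaining family has $\tilde\Gamma\ge\sin h/(\sin p\cos e)>1$ when $e>0$. By \eqref{eq:Jp} and \eqref{eq:Je}, neither is stationary, so $e=f=0$. The phase then follows from \eqref{eq:crossed}. The statement for $G>1$ is the symmetry noted after \eqref{eq:kJ}.
\end{proof}

\end{document}
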